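# Causal Mediation Analysis for Panel Data without Relevant Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel mediation effects are defined under a sequential ignorability assumption that conditions on the unit effect, but they are estimated from differenced moments that do not use this conditioning. We determine what the conditioning contributes when serial correlation is unrestricted. Its entire second-moment content is one closed-form inequality. The inequality makes just-identified models refutable, and the identified set is bounded whenever the regressors vary within units. In a benchmark design with a Gaussian random-walk mediator, the differenced moments identify the total effect and leave its decomposition arbitrary. We derive the sharp interval for the indirect effect, whose width is of order $T^{-3/4}$ in a panel of length $T$. Under the model's conditional mean restrictions, every sub-Gaussian law of the mediator increments gives the same limiting width, and every other law gives point identification from two periods. We also construct bounded double/debiased machine learning confidence sets that are valid for any instrument strength.

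## 1 Introduction

Many mediators move slowly. Wages, capital stocks, and health indices often resemble random walks. This is a problem for panel methods that let the mediator respond to past outcomes, because such methods difference out the unit effect and instrument each change in the mediator by its past. The past of a random walk does not predict its changes. The total effect of a treatment may then be well determined while the estimating equations say nothing about the share that is mediated.

Wu and Xiao (2026) develop mediation analysis for partially linear panel models with two-way fixed effects. Their sequential conditional independence assumption (SCIA) conditions on the unit effect, omits past outcomes from the conditioning set, and leaves the serial dependence of the errors unrestricted. Their double/debiased machine learning (DML) estimator uses differenced moments and requires a Jacobian of full rank. Those moments would remain valid if the unit effect were dropped from the conditioning set of the mean restrictions. We ask what information is lost in this step, and what SCIA says about direct and indirect effects when the rank condition fails.

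Differenced moments are studied by Arellano and Bond (1991) and Chamberlain (1992). The usual remedies for their weakness add assumptions. Blundell and Bond (1998) restrict the initial conditions. Ahn and Schmidt (1995) and Bun and Kleibergen (2022) use further equalities that follow from serially uncorrelated errors. Andrews, Li and Zheng (2026) provide identification-robust intervals, also for serially uncorrelated errors, and Hayakawa and Yamagata (2026) obtain local identification from a moving-average error structure. None of these restrictions follows from SCIA.

The closest work is Lee (2026), on random coefficients. Lee shows that orthogonality between the latent coefficients and the errors is a quadratic constraint that yields finite bounds, gives closed-form outer bounds from its time-summed version, and treats the full conditional restriction by infinite-dimensional linear programming. Bonhomme (2026) stresses that conditional and unconditional sequential exogeneity differ in such models. We borrow the quadratic constraint from Lee. Certifying a covariance bound by a Gaussian construction is a device from the errors-in-variables literature (Klepper and Leamer, 1984). To our knowledge, no earlier work solves for the sharp set of a common coefficient without relevant instruments.

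We make three contributions. First, we eliminate the unit effect from all $T$ quadratic constraints at once. What remains is a single inequality. Together with the differenced moments, it is necessary for every distribution and sufficient for SCIA under normality. We also show that the identified set is bounded with unknown confounding functions and no relevance condition.

Second, we compute sharp bounds on natural effects for a random-walk mediator. Their width is of order $T^{-3/4}$, whereas the time-summed constraint gives $T^{-1/2}$. The main difficulty is to go beyond Gaussian increments, since a unit effect must then be built to satisfy $T$ conditional mean restrictions exactly. We do this by a martingale coupling and obtain a dichotomy. The Gaussian bound is asymptotically exact, constant included, for all sub-Gaussian increments, and all other increments give point identification.

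Third, we turn the inequality into a cross-fitted confidence set that is bounded with probability approaching one, even when the instruments are irrelevant.

Section 2 describes the model and Section 3 gives the identification results. Section 4 treats inference, Section 5 evaluates the bounds, and Section 6 concludes. Calculations and proofs are in the appendices.

## 2 Problem setup

### 2.1 Notation and framework

Units are i.i.d. and are observed for $T\geqslant2$ periods. We suppress the unit index. Let $Y_t$, $M_t$, $D_t$, and $X_t$ be the outcome, mediator, treatment, and covariates. Write $\overline V_t=(V_1,\ldots,V_t)$, $\overline V_{j:t}=(V_j,\ldots,V_t)$, $\Delta V_t=V_t-V_{t-1}$, and
$$\mathcal F_t=\sigma(\overline X_t,\overline D_t,\overline M_t).$$
The vector of $T$ ones is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. A variable $\xi$ is *sub-Gaussian* if $\mathrm E\exp(c\xi^2)<\infty$ for some $c>0$. Period effects are treated as constants, and all terms in the models below are square integrable.

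### 2.2 Mediation model for the potential outcomes

The model of Wu and Xiao (2026) is
$$
\begin{aligned}
Y_t(\overline d_t,\overline m_t)&=\tau_Y(\overline d_{t-L:t},\overline m_{t-L:t},\overline X_{t-L:t})'\theta_0+f_0(\overline X_{t-L:t})+\alpha^Y+\lambda_t^Y+\varepsilon_t^Y,\\
M_t(\overline d_t)&=\tau_M(\overline d_{t-L:t},\overline X_{t-L:t})'\gamma_0+g_0(\overline X_{t-L:t})+\alpha^M+\lambda_t^M+\varepsilon_t^M.
\end{aligned}\tag{1}
$$
The dictionaries $\tau_Y,\tau_M$ are known and the functions $f_0,g_0$ are unknown. Each error has mean zero given $\overline X_t$ and the unit effect of its own equation. Observed variables equal the potential ones at the realized histories. In this model, the two parts of SCIA that concern the outcome amount to
$$
(\overline X_{t+1:T},\overline\varepsilon^{\,Y}_{t:T})\perp\!\!\!\perp(D_t,M_t)\mid\overline X_t,\overline D_{t-1},\overline M_{t-1},\alpha^Y,\qquad t=1,\ldots,T.\tag{2}
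$$
The third part is $(\overline X_{t+1:T},\overline\varepsilon^{\,M}_{t:T})\perp\!\!\!\perp D_t\mid\overline X_t,\overline D_{t-1},\alpha^M$. By their Theorem 1, these conditions imply
$$\mathrm E(\varepsilon_t^Y\mid\mathcal F_t,\alpha^Y)=0,\qquad \mathrm E(\varepsilon_t^M\mid\overline X_t,\overline D_t,\alpha^M)=0.$$

The assumptions on the mediator and treatment equations do not involve the outcome equation, so we may study it separately. Theorems 1 and 2 below apply to the mediator equation after $\overline M_t$ is dropped from $\mathcal F_t$.

### 2.3 Admissible parameters

Let $\tau_t$ be the outcome dictionary at the realized histories. A *candidate* $(\theta,f,\lambda)$ has residuals
$$u_t=Y_t-\tau_t'\theta-f(\overline X_{t-L:t})-\lambda_t .$$
The true residuals are $u_{0t}=\alpha^Y+\varepsilon_t^Y$.

**Definition 1.** A candidate is *admissible* if there is a random variable $\alpha$, possibly on an extended probability space, such that
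$$
\mathrm E(u_t\mid\mathcal F_t,\alpha)=\alpha,\qquad t=1,\ldots,T.\tag{3}
$$
It is *SCIA-admissible* if $\alpha$ can be chosen so that (2) also holds with unit effect $\alpha$ and errors $u_t-\alpha$. The corresponding sets of values of $\theta$ are $\Theta$ and $\Theta^S$.

Inserting $\alpha$ and $u_t-\alpha$ into (1) gives potential outcomes that reproduce the data. Thus $\Theta^S$ is the sharp identified set under SCIA, and $\Theta\supseteq\Theta^S$ is the sharp set under the mean restrictions on which estimation is based. Condition (3) implies the differenced restrictions
$$
\mathrm E(\Delta u_t\mid\mathcal F_{t-1})=0,\qquad t=2,\ldots,T,\tag{4}
$$
which contain every moment built from lagged instruments.

## 3 Identification

### 3.1 The unit-effect inequality

For a candidate, define
$$
p_t=\mathrm E(u_t\mid\mathcal F_T),\qquad r_t=u_t-p_t,\qquad \Sigma=\mathrm E(rr'),\qquad b_t=\mathrm E\{(p_T-p_t)p_T\}.
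$$
Since $r_t=Y_t-\mathrm E(Y_t\mid\mathcal F_T)$, the matrix $\Sigma$ is the same for all candidates. We assume that it is nonsingular and write $\langle x,y\rangle=x'\Sigma^{-1}y$ and $\|x\|^2=\langle x,x\rangle$.

**Theorem 1 (Unit-effect inequality).**

(i) *Every admissible candidate satisfies (4) and*
$$
\kappa:=\langle\mathbf 1,b\rangle+\|\mathbf 1\|\,\|b\|\leqslant\tfrac12.\tag{5}
$$

(ii) *Suppose that $\mathcal F_t=\sigma(\overline X_t,\overline Z_t)$ for some random vectors $Z_t$, and that $(u,\overline Z_T)$ is Gaussian and independent of $\overline X_T$. Then (4) and (5) imply that the candidate is SCIA-admissible.*

The reasoning is as follows. The part of the unit effect explained by the regressor path must equal $p_T$. The unexplained part must then offset the covariance $b_t$ in every period, and it can do so only by covarying with $r$. Inequality (5) says that $r$ has enough variation for this purpose. Part (ii) shows that no further restriction can be deduced from means and covariances alone.

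The inequality can refute a model that has no overidentifying equalities. Take $T=2$, the single regressor $M_t$, and independent standard normal variables $M_1,\xi,e_1,e_2$. Let
$$M_2=\rho M_1+\xi,\qquad Y_1=e_1,\qquad Y_2=cM_1+e_2,\qquad\rho<1.$$
Then (4) holds for exactly one coefficient, $\theta=c/(\rho-1)$, at which $\kappa=(1+\sqrt2)\theta^2$. These data are therefore incompatible with SCIA precisely when $|c|/(1-\rho)>(2+2\sqrt2)^{-1/2}\approx0.455$.

### 3.2 Boundedness

Let $Q=\sum_{t=2}^T\mathrm E\{\operatorname{Var}(\Delta\tau_t\mid\overline X_T)\}$. This matrix measures the within-unit variation left after the covariates are removed. It does not involve instruments.

**Theorem 2 (Boundedness).** *For every admissible candidate, $R_t=u_t-u_{0t}$ is an $\mathcal F_t$-martingale, and*
$$\|R_T-R_1\|_{L^k}\leqslant2\|u_{01}-\mathrm Eu_{01}\|_{L^k}\quad\text{for all }k\geqslant1.$$
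*Consequently, $(\theta-\theta_0)'Q(\theta-\theta_0)\leqslant4\operatorname{Var}(u_{01})$ for all $\theta\in\Theta$, and $\Theta$ is bounded if $Q$ is nonsingular.*

By contrast, the solutions of (4) form an affine space, so (4) alone either determines a coefficient or leaves it completely free.

### 3.3 Natural effects with a random-walk mediator

We now take $L=0$, $\tau_Y=(d_t,m_t)'$, and $\tau_M=d_t$, the first specification in the county application of Wu and Xiao (2026). Write $\theta_0=(\theta_{D0},\theta_{M0})'$. The natural direct, natural indirect, and total effects of a unit increase in the current treatment are
$$\operatorname{NDE}=\theta_{D0},\qquad\operatorname{NIE}=\gamma_0\theta_{M0},\qquad\operatorname{TE}=\operatorname{NDE}+\operatorname{NIE}.$$
The next assumption specifies the distribution at which we evaluate the identified sets. The analyst does not impose it, and rival candidates may have any feedback and serial correlation that Definition 1 allows.

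**Assumption 1 (Benchmark design).** Let $\varepsilon_t^M=\sum_{j=2}^t\xi_j$, $\alpha^Y=\mu+\zeta$, and $U=(\overline X_T,\overline D_T,\alpha^M)$.

(i) The variables $U,\zeta,\varepsilon_1^Y,\ldots,\varepsilon_T^Y,\xi_2,\ldots,\xi_T$ are mutually independent. Moreover, $\zeta\sim N(0,\sigma_\alpha^2)$, $\varepsilon_t^Y\sim N(0,\sigma^2)$, and each $\xi_j$ has law $\nu$ with mean zero and variance $s^2$, where $\sigma_\alpha,\sigma,s>0$.

(ii) The variable $\mu$ is a sub-Gaussian function of $U$, and $\overline X_{t+1:T}\perp\!\!\!\perp(\overline D_t,\alpha^M,\mu)\mid\overline X_t$ for all $t$.

(iii) For some $t\geqslant 2$, $\mathrm E(\Delta D_t\mid\overline X_{t-1},\overline D_{t-1})$ is not a function of $\overline X_{t-1}$ alone.

This design satisfies SCIA. The treatment may be discrete or continuous, $f_0$ and $g_0$ are arbitrary, and $\mu$ carries the time-invariant confounding. Part (iii) says that lagged instruments are relevant for the treatment.

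For $\delta\in\mathbb R$, consider the candidate
$$
\theta(\delta)=(\theta_{D0}+\gamma_0\delta,\ \theta_{M0}-\delta)',\qquad f=f_0+\delta g_0,\qquad\lambda=\lambda^Y+\delta\lambda^M.\tag{6}
$$
It moves the amount $\gamma_0\delta$ from the indirect effect to the direct effect. Its residual is $u_{0t}+\delta(\alpha^M+\varepsilon_t^M)$, so it satisfies (4) for every $\delta$. Define
$$\mathcal D_T=\{\delta:\theta(\delta)\in\Theta\},\qquad \mathcal D_T^S=\{\delta:\theta(\delta)\in\Theta^S\}.$$
With $\omega=\sigma^2+T\sigma_\alpha^2$, let $\delta_T>0$ be given by
$$
\delta_T^2=\frac{\omega}{s^2T(T-1)}\left\{1+\sqrt{1+\frac{\omega(T+1)}{3\sigma^2(T-1)}}\right\}^{-1}.\tag{7}
$$

**Theorem 3 (Sharp bounds on natural effects).** *Under Assumption 1, $\gamma_0$ and $\operatorname{TE}$ are point identified, every element of $\Theta$ has the form $\theta(\delta)$, and $\mathcal D_T^S\subseteq\mathcal D_T\subseteq[-\delta_T,\delta_T]$. If $\nu$ is Gaussian, both inclusions are equalities, and the sharp identified set for the two natural effects is*
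$$\{(\operatorname{NDE}+\gamma_0\delta,\ \operatorname{NIE}-\gamma_0\delta):|\delta|\leqslant\delta_T\}.$$
*As $T\to\infty$,*
$$\delta_T\sim3^{1/4}\,\frac{\sqrt{\sigma\sigma_\alpha}}{s}\,T^{-3/4}.$$

In the Gaussian case with $\gamma_0\neq0$, the sign of the indirect effect is thus identified exactly when $|\theta_{M0}|>\delta_T$. For other increment laws, (3) contains information beyond second moments. In long panels, that information is either negligible or decisive.

**Theorem 4 (Tail dichotomy).** *Suppose that Assumption 1 holds.*

(i) *If $\nu$ is not sub-Gaussian, then $\mathcal D_T^S=\mathcal D_T=\{0\}$ for every $T\geqslant2$.*

(ii) *If $\nu$ is sub-Gaussian, then for every $\eta\in(0,1)$ there is $h_0>0$, depending only on $(\eta,\nu,\sigma,\sigma_\alpha)$, such that for every $T\geqslant2$,*
$$|\delta|\leqslant\min\{h_0,(1-\eta)\delta_T\}\quad\Longrightarrow\quad\delta\in\mathcal D_T.$$

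*Hence $\Theta$ is a singleton if and only if $\nu$ is not sub-Gaussian. If $\nu$ is sub-Gaussian, then $\mathcal D_T/\delta_T\to[-1,1]$ in Hausdorff distance.*

For example, two-point, uniform, and normal increments with the same variance give the same limiting interval. Laplace increments identify both natural effects, although the instruments remain irrelevant for the mediator. This last conclusion rests on comparing tails, and we do not claim that it supports regular estimation.

The upper bound of order $T^{-3/4}$ along the direction (6) survives feedback, serial correlation, and non-Gaussian outcome errors.

**Proposition 1.** *In the general model, suppose that an admissible candidate has $u_t=u_{0t}+\delta S_t$, where $S_t$ is an $\mathcal F_t$-martingale with $\mathrm E(\Delta S_t)^2=s^2>0$ and $\mathrm E(\alpha^Y\Delta S_t)=0$. Suppose also that $|\mathrm E\{\varepsilon_t^Y(S_T-S_t)\}|\leqslant c$ for all $t$, that $\operatorname{Var}(\overline\varepsilon_T^{\,Y})\preceq\sigma^2I$, and that $\operatorname{Var}(\alpha^Y)\leqslant\sigma_\alpha^2$. Then*
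$$\delta^2s^2\sqrt{T(T^2-1)/12}\leqslant2\sigma\sqrt{\sigma^2+\sigma_\alpha^2}+c|\delta|\sqrt T,$$
*so $|\delta|=O(T^{-3/4})$.*

## 4 Estimation and asymptotic theory

We return to general dictionaries and fix $T$. Choose $\mathcal F_t$-measurable vectors $Z_t$ such that $\tau_t$ is a fixed linear function of $\overline Z_t$. Let $W$ stack $\overline Y_T$ and $\overline Z_T$. A tilde denotes subtraction of the conditional mean given $\overline X_T$, as in Robinson (1988). Put $\Gamma=\mathrm E(\widetilde W\widetilde W')$ and $\Pi=\Gamma_{YZ}\Gamma_{ZZ}^{-1}$.

Define $\kappa(\theta,\Gamma)$ by the expression in (5), using
$$
\Sigma=\Gamma_{YY}-\Pi\Gamma_{ZY},\qquad p_t=(\Pi\widetilde Z)_t-\widetilde\tau_t'\theta,\qquad b_t=\mathrm E\{(p_T-p_t)p_T\}.
$$
Let $\psi(\theta)$ stack $\widetilde Z_j(\Delta\widetilde Y_t-\Delta\widetilde\tau_t'\theta)$ over $j<t$. The set
$$\Theta(\Gamma)=\{\theta:\mathrm E\psi(\theta)=0,\ \kappa(\theta,\Gamma)\leqslant1/2\}$$
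depends on the distribution only through $\Gamma$. We combine cross-fitting (Chernozhukov et al., 2018) with the statistic of Stock and Wright (2000).

**Algorithm 1 (Confidence set of level $1-a$).**

1. Divide the $N$ units into a fixed number of folds of equal size. Residualize $W_i$ in each fold with an estimate of $\mathrm E(W\mid\overline X_T)$ trained on the other folds.
2. From the residuals, compute $\widehat\Gamma$, the sample mean $\overline\psi(\theta)$ of the scores, and their sample second-moment matrix $\widehat\Omega(\theta)$.
3. Report the set $\mathcal C_N$ of all $\theta$ for which $\widehat\Omega(\theta)$ is nonsingular and
$$N\overline\psi(\theta)'\widehat\Omega(\theta)^{-1}\overline\psi(\theta)\leqslant\chi^2_{\dim\psi,\,1-a},\qquad\kappa(\theta,\widehat\Gamma)\leqslant\frac12+\frac{\log N}{\sqrt N}.$$

**Assumption 2.** The distribution may depend on $N$, subject to the following conditions.

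(i) $\mathrm E(\varepsilon_t^Y\mid\overline X_T,\mathcal F_t,\alpha^Y)=0$ for all $t$.

(ii) $\theta_0$ and $\mathrm E|\widetilde W|^5$ are bounded, $\Gamma$ and $Q$ have nonsingular limits $\Gamma_\infty$ and $Q_\infty$, and the eigenvalues of $\operatorname{Var}\{\psi(\theta_0)\}$ are bounded away from zero.

(iii) The first-stage errors are $o_p(N^{-1/4})$ in $L^2$ and $o_p(1)$ in $L^4$.

Part (i) is additional to SCIA. It makes the covariates strictly exogenous, while still allowing feedback to the treatment and mediator. No condition is placed on the Jacobian of the moments.

**Theorem 5.** *Under Assumption 2, $\mathrm P(\theta_0\in\mathcal C_N)\to1-a$. Moreover, $\Theta(\Gamma_\infty)$ is compact, and with probability approaching one $\mathcal C_N$ lies within any fixed positive distance of it.*

Suppose that Assumption 1 also holds, that $\nu$ is Gaussian, and that $(\widetilde D_1,\ldots,\widetilde D_T,\alpha^M,\mu)$ is Gaussian and independent of the covariates. With $Z_t=(D_t,M_t)'$, linear projections and conditional expectations then agree, and the limiting set is the sharp segment of Theorem 3. Running Algorithm 1 for each equation at level $1-a/2$ and projecting gives bounded, asymptotically valid confidence sets for the effects in Section 3.3.

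## 5 Numerical illustration

Table 1 evaluates (7) at $\sigma=\sigma_\alpha=s=1$. It also reports the half-width $\delta_T^{\mathrm{sum}}$, derived in Appendix A, that results from keeping all lagged instruments but imposing orthogonality to the unit effect only in time-summed form.

**Table 1.** Half-width of the bounds on the mediator coefficient

| $T$ | 2 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| Differenced moments only | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Time-summed constraint, $\delta_T^{\mathrm{sum}}$ | 0.866 | 0.387 | 0.247 | 0.166 | 0.102 | 0.071 |
| Sharp Gaussian bound, $\delta_T$ | 0.707 | 0.316 | 0.191 | 0.118 | 0.063 | 0.038 |

With $\theta_{M0}=1$ and twenty periods, SCIA determines the indirect effect to within 12%, although the differenced moments leave it arbitrary.

The two-period case shows what a rival structure looks like. Take $\mu=\alpha^M=0$, Gaussian increments, and $\delta=1/\sqrt2$. The rival unit effect is $\delta\xi_2+u_{01}/2$, and the rival errors are $u_{01}/2-\delta\xi_2$ and $u_{02}-u_{01}/2$. Both errors are independent of the unit effect, and the second-period mediator now responds to the first-period error.

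## 6 Conclusion

Conditioning on the unit effect restricts the data even when serial correlation is arbitrary. The restriction bounds the direct–indirect decomposition where instruments cannot, and in the benchmark design its strength can be computed exactly.

Two questions remain open. Theorem 4(ii) constructs rivals that satisfy the mean restrictions (3), and we have not shown that they can be made to satisfy (2). Full SCIA might therefore give a shorter interval for sub-Gaussian increments that are not normal. In addition, the exact constant is derived for Gaussian outcome errors. For other error laws we provide only outer bounds.

## Appendix A. Calculation of the half-width

For $\Sigma=\sigma^2I+\sigma_\alpha^2\mathbf 1\mathbf 1'$ and a vector $x$ with average $\bar x$,
$$
\langle\mathbf 1,x\rangle=\frac{T\bar x}{\omega},\qquad\|x\|^2=\frac{T\bar x^2}{\omega}+\frac1{T\sigma^2}\sum_{j<t}(x_j-x_t)^2.\tag{A.1}
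$$
On sequences with $x_1\geqslant\cdots\geqslant x_T\geqslant0$, both expressions are nondecreasing in $x_T$ and in each decrement $x_{t-1}-x_t$. We refer to this as *monotonicity*.

For $b_t=\delta^2s^2(T-t)$, (A.1) gives
$$
\kappa=\delta^2s^2\left[\frac{T(T-1)}{2\omega}+\sqrt{\frac{T^2(T-1)^2}{4\omega^2}+\frac{T^2(T^2-1)}{12\omega\sigma^2}}\right]=\frac{\delta^2}{2\delta_T^2}.\tag{A.2}
$$
Since $\omega\sim T\sigma_\alpha^2$, we have $\delta_T^2\sim\sqrt3\,\sigma\sigma_\alpha s^{-2}T^{-3/2}$.

Under the time-summed constraint, identity (B.1) below is required only on average over $t$, so that $\bar b=\mathrm E(\bar rw)-\mathrm Ew^2$. As $w$ varies, the right-hand side ranges over $(-\infty,\operatorname{Var}(\bar r)/4]$, and $\operatorname{Var}(\bar r)=\omega/T$. Hence
$$(\delta_T^{\mathrm{sum}})^2=\frac{\omega}{2s^2T(T-1)},$$
and $\delta_T^{\mathrm{sum}}$ is of order $T^{-1/2}$.

## Appendix B. Proofs

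### B.1 Proof of Theorem 1

**Lemma 1.** *Let $H_1\subseteq\cdots\subseteq H_T$ be closed subspaces of $L^2$ with orthogonal projections $P_t$. Define $r,\Sigma,b,\kappa$ from $p_t=P_Tu_t$, and let $\Sigma$ be nonsingular. There is $\alpha\in L^2$ with $u_t-\alpha\perp H_t$ and $u_t-\alpha\perp\alpha$ for all $t$ if and only if $P_{t-1}\Delta u_t=0$ for all $t\geqslant2$ and $\kappa\leqslant1/2$. In that case $\alpha$ can be chosen in the linear span of $p_T,r_1,\ldots,r_T$.*

*Proof.* Suppose that $\alpha$ exists. Then $P_{t-1}u_t=P_{t-1}\alpha=P_{t-1}u_{t-1}$, and $P_T\alpha=p_T$. Put $w=\alpha-p_T$, which is orthogonal to $H_T$, and $v=\mathrm Ew^2$. We have
$$\mathrm E\{(u_t-\alpha)\alpha\}=\mathrm E\{(p_t-p_T)p_T\}+\mathrm E\{(r_t-w)w\}.$$
The $T$ conditions $u_t-\alpha\perp\alpha$ are therefore equivalent to
$$
\mathrm E(rw)=b+v\mathbf 1.\tag{B.1}
$$
The projection of $w$ on the span of $r$ has second moment $\|b+v\mathbf 1\|^2$, which cannot exceed $v$. Thus
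$$
\|\mathbf 1\|^2v^2-(1-2\langle\mathbf 1,b\rangle)v+\|b\|^2\leqslant0.\tag{B.2}
$$
If $v=0$, then $b=0$ and $\kappa=0$. Otherwise,
$$1-2\langle\mathbf 1,b\rangle\geqslant\|\mathbf 1\|^2v+\|b\|^2/v\geqslant2\|\mathbf 1\|\|b\|,$$
which is $\kappa\leqslant1/2$.

Conversely, if $\kappa\leqslant1/2$, the quadratic in (B.2) has a root $v\geqslant0$. Set $w=\langle b+v\mathbf 1,r\rangle$ and $\alpha=p_T+w$. Then $w\perp H_T$, $\mathrm Ew^2=v$, and (B.1) holds. Finally, the differenced conditions give $P_t\alpha=P_tu_T=P_tu_t$. Q.E.D.

Part (i) of the theorem follows from Lemma 1 with $H_t=L^2(\mathcal F_t)$.

For part (ii), let $H_t$ be the span of $1$ and the coordinates of $\overline Z_t$. Normality and independence from $\overline X_T$ give $P_tu_j=\mathrm E(u_j\mid\mathcal F_t)$ for all $j,t$. Lemma 1 therefore supplies an $\alpha$ that is affine in $(u,\overline Z_T)$.

For $j\geqslant t$, the error $e_j=u_j-\alpha$ has mean zero and is uncorrelated with $(\overline Z_t,\alpha)$. The three blocks $\overline X_T$, $\overline e_{t:T}$, and $(\overline Z_t,\alpha)$ are consequently mutually independent. This gives (3) and
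$$(\overline X_{t+1:T},\overline e_{t:T})\perp\!\!\!\perp(\overline D_t,\overline M_t,\alpha)\mid\overline X_t.$$
Moving $(\overline D_{t-1},\overline M_{t-1},\alpha)$ into the conditioning set yields (2). Q.E.D.

### B.2 Proof of Theorem 2

The variable $R_t$ is $\mathcal F_t$-measurable, and both $u$ and $u_0$ satisfy (4). Hence $R$ is a martingale. At $t=1$, condition (3) gives
$$\alpha-R_1=\mathrm E(u_{01}\mid\mathcal F_1,\alpha),\qquad\alpha^Y=\mathrm E(u_{01}\mid\mathcal F_1,\alpha^Y).$$
By Jensen's inequality, each of these variables lies within $L^k$ distance $\|u_{01}-\mathrm Eu_{01}\|_{L^k}$ of the constant $\mathrm Eu_{01}$. At $t=T$, condition (3) gives $R_T=\mathrm E(\alpha-\alpha^Y\mid\mathcal F_T)$. Therefore
$$R_T-R_1=\mathrm E\{(\alpha-R_1)-\alpha^Y\mid\mathcal F_T\},$$
and the first claim follows. For the second,
$$\mathrm E(R_T-R_1)^2=\sum_{t=2}^T\mathrm E(\Delta R_t)^2\geqslant\sum_{t=2}^T\mathrm E\operatorname{Var}(\Delta R_t\mid\overline X_T)=(\theta-\theta_0)'Q(\theta-\theta_0).$$
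Q.E.D.

### B.3 Proof of Theorem 3

**Step 1: The total effect.** Write $S_t=\alpha^M+\varepsilon_t^M$, which is an $\mathcal F_t$-martingale. For an admissible candidate, put $\delta=\theta_{M0}-\theta_M$. Substituting the mediator equation gives
$$R_t=\delta S_t+cD_t+\chi_t,\qquad c=\theta_{D0}+\gamma_0\delta-\theta_D,$$
where $\chi_t$ is a function of $X_t$. By Theorem 2,
$$\mathrm E(c\Delta D_t+\Delta\chi_t\mid\overline X_{t-1},\overline D_{t-1})=0.$$
By Assumption 1(ii), the conditional mean of $\Delta\chi_t$ depends only on $\overline X_{t-1}$. Assumption 1(iii) then forces $c=0$. Thus $\theta=\theta(\delta)$ and $\chi$ is a martingale. The same argument applied to the mediator equation forces $\gamma=\gamma_0$, so the total effect is identified.

**Step 2: The outer bound.** Because $\alpha^M=S_1$, the vector $U$ is $\mathcal F_T$-measurable. Hence
$$p_t=\mu+\delta S_t+\chi_t,\qquad r_t=\zeta+\varepsilon_t^Y,\qquad\Sigma=\sigma^2I+\sigma_\alpha^2\mathbf 1\mathbf 1'.$$
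Assumption 1(ii) and the martingale property give $\mathrm E\{(\chi_T-\chi_t)(\mu+\delta\alpha^M)\}=0$. The increments $\xi_j$ are independent of $U$, so
$$b_t=\delta^2s^2(T-t)+\mathrm E(\chi_T-\chi_t)^2.$$
The last term is nonincreasing in $t$ and vanishes at $T$. Monotonicity and (A.2) give $\kappa\geqslant\delta^2/(2\delta_T^2)$, and Theorem 1(i) yields $|\delta|\leqslant\delta_T$.

**Step 3: Sharpness.** Let $\nu$ be Gaussian and $|\delta|\leqslant\delta_T$. Apply Lemma 1 to the variables $r_t+\delta\varepsilon_t^M$, with $H_t$ spanned by $1,\xi_2,\ldots,\xi_t$. By (A.2), we obtain a linear function $A$ of $(r,\xi)$ for which the errors $e_t=r_t+\delta\varepsilon_t^M-A$ are centered and $\overline e_{t:T}\perp\!\!\!\perp(\overline\xi_{2:t},A)$.

Set $\alpha=\mu+\delta\alpha^M+A$. The candidate (6) then has $u_t-\alpha=e_t$. Since $(e,\xi,A)$ is independent of $U$, condition (3) holds, and Assumption 1(ii) gives
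$$(\overline X_{t+1:T},\overline e_{t:T})\perp\!\!\!\perp(\overline D_t,\alpha^M,\mu,\overline\xi_{2:t},A)\mid\overline X_t.$$
This implies (2). The asymptotic formula is derived in Appendix A. Q.E.D.

### B.4 Proof of Theorem 4

For part (i), let $\delta\in\mathcal D_T$. Step 1 of the preceding proof gives $\mathrm E(R_T-R_1\mid\xi_2)=\delta\xi_2$. Since $u_{01}$ is sub-Gaussian, Theorem 2 yields $|\delta|\,\|\xi_2\|_{L^k}\leqslant C\sqrt k$ for all $k\geqslant1$. If $\delta\neq0$, this moment growth makes $\nu$ sub-Gaussian.

For part (ii), we use the following measurable version of the theorem of Strassen (1965), due to Leskelä and Vihola (2017). Let $P_x$ and $P'_x$ be probability kernels into $\mathbb R^T$ with finite first moments. If $\int F\,dP_x\leqslant\int F\,dP_x'$ for every $x$ and every convex $F$, then there are couplings $(z,r)$ of $P_x$ and $P_x'$, measurable in $x$, with $\mathrm E(r\mid z)=z$.

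It suffices to construct a joint law of $(\xi,r,A)$ under which the $\xi_j$ are i.i.d. with law $\nu$, $r\sim N(0,\Sigma)$ is independent of $\xi$, and
$$
\mathrm E(r_t+\delta\varepsilon_t^M\mid\overline\xi_{2:t},A)=A,\qquad t=1,\ldots,T.\tag{B.3}
$$
Indeed, we may then draw $A$ given $(\xi,r)$ independently of $U$, and $\alpha=\mu+\delta\alpha^M+A$ satisfies (3) for the candidate (6).

Fix $\eta$, and let $0<h=|\delta|\leqslant(1-\eta)\delta_T$. Since $\delta_T\leqslant CT^{-3/4}$, we have
$$
T\leqslant Ch^{-4/3}.\tag{B.4}
$$
Constants below depend only on $(\eta,\nu,\sigma,\sigma_\alpha)$. All order symbols refer to $h\to0$ and are uniform in $T$, in the path $\xi$, and in the value of $A$.

**Step 1: Slack in the inequality.** Let $b_t^*=\delta_T^2s^2(T-t)$ and $v=\|b^*\|/\|\mathbf 1\|$. We have $\kappa=1/2$ at $b^*$ and $0\leqslant\langle\mathbf 1,b^*\rangle\leqslant\|\mathbf 1\|\|b^*\|$. It follows that
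$$\|b^*+v\mathbf 1\|^2=v,\qquad\tfrac14\leqslant\|\mathbf 1\|\|b^*\|\leqslant\tfrac12,\qquad\frac{\sigma_\alpha^2}{4}\leqslant v\leqslant\frac{\sigma_\alpha^2+\sigma^2}{2}.$$
In particular, $\|b^*\|^2\geqslant v/4$. For $b=(\delta/\delta_T)^2b^*$, expanding the square gives $\|b+v\mathbf 1\|^2\leqslant v-\eta\|b^*\|^2$. Hence
$$
\|\mathbf 1+b/v\|\leqslant\rho/\sqrt v,\qquad\rho:=(1-\eta/4)^{1/2}<1.\tag{B.5}
$$

**Step 2: A vector that satisfies the mean restrictions exactly.** Let $q(a\mid\xi)$ be a positive density in $a$ with mean $\delta\varepsilon_T^M$, to be chosen in Step 3. Draw $A$ from it and put $w=A-\delta\varepsilon_T^M$. Set $B=\log(1/h)$. Let $\xi^{j,x}$ be the path with $\xi_j$ replaced by $x$, a resampling device familiar from Stein's method (Chen, Goldstein and Shao, 2011). Define
$$
n_j=\frac{1\{|\xi_j|\leqslant B\}}{\nu([-B,B])}\int x\,\frac{q(A\mid\xi^{j,x})}{q(A\mid\xi)}\,\nu(dx),\qquad z_t=w+\delta\sum_{j>t}n_j.
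$$
Integrating $n_jq$ over $a$ shows that $\mathrm E(n_j\mid\xi)=0$, because $\nu$ is centered. Thus $\mathrm E(z\mid\xi)=0$.

Integrating $n_jq$ over $\xi_j$ instead gives $\int xq(a\mid\xi^{j,x})\nu(dx)$, which is also the integral of $\xi_jq$. Hence $n_j-\xi_j$ has mean zero given $A$ and the other increments. Since
$$z_t+\delta\varepsilon_t^M=A+\delta\sum_{j>t}(n_j-\xi_j),$$
equation (B.3) holds with $z$ in place of $r$.

It remains to choose $q$ so that, for every path $\xi$ and every convex $F$,
$$
\mathrm E\{F(z)\mid\xi\}\leqslant I_F:=\int F\,dN(0,\Sigma).\tag{B.6}
$$
The coupling theorem then lets us draw $r$ given $(\xi,z)$, conditionally independently of $A$, with $r\mid\xi\sim N(0,\Sigma)$ and $\mathrm E(r\mid\xi,A)=z$. This proves (B.3).

**Step 3: Choice of the density.** Let $\varphi_V$ be the $N(0,V)$ density and $J$ the number of increments with $|\xi_j|>B$. Define
$$
y=\delta\sum_{|\xi_j|\leqslant B}\xi_j,\qquad y'=\delta\sum_{|\xi_j|>B}\xi_j,\qquad V=v(1+h^{5/3})^{-J}.
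$$
With $\pi_0=e^{-1/h}$ and $k=\rho^{-1/2}>1$, take $q=q_1+q_2$, where
$$
q_1=(1-\pi_0)\,\varphi_V\Big(a-y'-\frac y{1-\pi_0}\Big),\qquad q_2=\pi_0\,\varphi_{kV}(a-y').
$$
The mean of $q$ is $y+y'=\delta\varepsilon_T^M$. The second component makes the far tails insensitive to small increments, and the factor in $V$ controls the effect of large ones. By (B.4),
$$V=v\{1-o(1)\},\qquad |y|\leqslant hTB=O(h^{-1/3}B).$$

We use the identity
$$
\sup_x\frac{\varphi_{V_1}(x-d)}{\varphi_{V_2}(x)}=\sqrt{\frac{V_2}{V_1}}\exp\Big\{\frac{d^2}{2(V_2-V_1)}\Big\},\qquad V_1<V_2.\tag{B.7}
$$
As functions of $w$, the two components are centered at $\pi_0y/(1-\pi_0)=o(1)$ and at $-y$. Because $y^2=o(1/h)$, (B.7) gives
$$
q_1\leqslant C\varphi_{v/\rho}(w),\qquad q_2\leqslant o(1)\,\varphi_{v/\rho}(w).\tag{B.8}
$$
Write $\pi=q_1/q$. On bounded sets of $w$, we have $\pi\to1$ and $q/\varphi_v(w)\to1$ uniformly.

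**Step 4: Expansion of $n_j$.** We claim that, whenever $|\xi_j|\leqslant B$,
$$
n_j=\pi\,\delta s^2w/v+o(h)(1+|w|).\tag{B.9}
$$
Let $\Lambda(x)=q(a\mid\xi^{j,x})/q(a\mid\xi)$, and choose $c>0$ with $\int e^{cx^2}\nu(dx)<\infty$.

Suppose first that $|x|>B$. The replacement moves the center of each component by at most $3h|x|$ and divides its variance by $1+h^{5/3}$. By (B.7),
$$\Lambda(x)\leqslant2\exp(Ch^{1/3}x^2)\leqslant2e^{cx^2/2}$$
for small $h$. These values of $x$ contribute $O(e^{-cB^2/4})=O(h^2)$ to $\int x\Lambda\,d\nu$.

Now suppose that $|x|\leqslant B$. Then $q_2$ and $V$ are unchanged, and the center of $q_1$ moves by $d=\delta(x-\xi_j)/(1-\pi_0)=O(hB)$. Therefore
$$\Lambda(x)=1+\pi(e^\ell-1),\qquad\ell=\frac dV\Big(w-\frac{\pi_0y}{1-\pi_0}\Big)-\frac{d^2}{2V}.$$
If $|w|\leqslant h^{-2/3}$, then $\ell=o(1)$, and
$$e^\ell-1-dw/V=O\{h^2B^2(1+w^2)\}=O(h^{4/3}B^2)(1+|w|).$$
If $|w|>h^{-2/3}$, then $y=o(|w|)$ and $1/h=o(w^2)$. Since $k>1$, we get $\pi\leqslant q_1/q_2\leqslant e^{-c'w^2}$ for some $c'>0$. Also $|\ell|+|dw/V|\leqslant|w|$, so $\pi|e^\ell-1-dw/V|=O(h^2)$. In both ranges,
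$$\Lambda(x)=1+\pi dw/V+o(h)(1+|w|).$$
Multiply by $x$ and integrate over $|x|\leqslant B$. Using $\int_{|x|\leqslant B}x\,d\nu=O(h^2)$, $\int_{|x|\leqslant B}x^2d\nu\to s^2$, and $\nu([-B,B])\to1$, we obtain (B.9).

Let $\beta_t=\delta^2s^2\,\#\{j>t:|\xi_j|\leqslant B\}$. Summing (B.9), and using $\Sigma\succeq\sigma^2I$ and (B.4), gives
$$
z=w(\mathbf 1+\pi\beta/v)+e,\qquad\|e\|\leqslant o(h^2T^{3/2})(1+|w|)=o(1)(1+|w|).\tag{B.10}
$$
Monotonicity and (B.5) give
$$
\|\mathbf 1+\pi\beta/v\|\leqslant\|\mathbf 1+\beta/v\|\leqslant\rho/\sqrt v,\qquad\|\beta/v\|\leqslant\rho/\sqrt v.\tag{B.11}
$$

**Step 5: The convex order.** Fix $\xi$ and a convex $F$ with $I_F<\infty$. Both laws in (B.6) are centered. After subtracting a supporting affine function at zero, we may assume that $F\geqslant F(0)=0$. Then $F$ is nondecreasing along rays from the origin.

Let $r\sim N(0,\Sigma)$ and $\|x\|=1$. The variable $G=\langle x,r\rangle$ is standard normal and $\mathrm E(r\mid G)=Gx$, so $\mathrm EF(Gx)\leqslant I_F$. Write $\overline\Phi$ for the standard normal survival function. Monotonicity along rays yields
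$$
\mathrm EF(Gx)\leqslant I_F\ \text{ if }\|x\|\leqslant1,\qquad F(x)\leqslant\frac{I_F}{\overline\Phi(\|x\|)}\ \text{ for all }x.\tag{B.12}
$$
Convexity also gives $F(x)\leqslant\|x\|I_F/\overline\Phi(1)$ when $\|x\|\leqslant1$.

By (B.10) and (B.11), $\|z\|\leqslant\rho^{3/4}|w|/\sqrt v+1$ for small $h$. For any $K$, (B.8) and (B.12) therefore give
$$
\mathrm E\big[F(z)1\{|w|>K\sqrt v\}\mid\xi\big]\leqslant CI_F\int_{|x|>K}\frac{\varphi_{1/\rho}(x)}{\overline\Phi(\rho^{3/4}|x|+1)}\,dx.
$$
The integral converges because $\rho^{3/2}<\rho$. Fix $K$ so that the right-hand side is at most $(1-\rho)I_F/2$.

On $|w|\leqslant K\sqrt v$ we have $\pi\to1$. Hence (B.10) can be written as
$$z=\rho\,\frac w{\sqrt v}\,x_0+(1-\rho)e',\qquad x_0=\frac{\sqrt v}{\rho}(\mathbf 1+\beta/v),\qquad\|e'\|=o(1).$$
The vector $x_0$ does not depend on $w$, and $\|x_0\|\leqslant1$. By convexity,
$$F(z)\leqslant\rho F(wx_0/\sqrt v)+o(1)I_F.$$
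On this region $q\leqslant\{1+o(1)\}\varphi_v(w)$, so by (B.12) the region contributes at most $\{\rho+o(1)\}I_F$. Altogether,
$$\mathrm E\{F(z)\mid\xi\}\leqslant\Big\{\frac{1+\rho}2+o(1)\Big\}I_F.$$
The $o(1)$ term does not depend on $F$, $T$, or $\xi$. Thus (B.6) holds for all $h\leqslant h_0$, which proves part (ii). The Hausdorff convergence follows from Theorem 3 and $\delta_T\to0$. Q.E.D.

### B.5 Proof of Proposition 1

For any admissible candidate, $w=\alpha-p_T$ has mean zero given $\mathcal F_T$, and $r_t-u_{0t}$ is $\mathcal F_T$-measurable. Identity (B.1) therefore reads
$$b_t+v=\mathrm E(\alpha^Yw)+\mathrm E(\varepsilon_t^Yw).$$
At $t=T$, the Cauchy–Schwarz inequality gives $v\leqslant\operatorname{Var}(u_{0T})\leqslant\sigma^2+\sigma_\alpha^2$. The Euclidean distance from $b$ to the span of $\mathbf 1$ is thus at most
$$|\mathrm E(\overline\varepsilon_T^{\,Y}w)|\leqslant\sigma\sqrt v\leqslant\sigma\sqrt{\sigma^2+\sigma_\alpha^2}.$$
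This bound applies both to the given candidate and to the truth. Their vectors $b$ differ by
$$\delta^2s^2(T-t)-\delta\,\mathrm E\{\varepsilon_t^Y(S_T-S_t)\},\qquad t=1,\ldots,T.$$
The distance from $(T-t)_{t\leqslant T}$ to the span of $\mathbf 1$ is $\sqrt{T(T^2-1)/12}$. The triangle inequality completes the proof. Q.E.D.

### B.6 Proof of Theorem 5

**Step 1: Coverage.** By Assumption 2(i), $\widetilde Y_t-\widetilde\tau_t'\theta_0=\widetilde\alpha^Y+\varepsilon_t^Y$, and $\varepsilon_t^Y$ is orthogonal to $\widetilde\alpha^Y,\widetilde Z_1,\ldots,\widetilde Z_t$. Lemma 1, with $H_t$ spanned by $\widetilde Z_1,\ldots,\widetilde Z_t$, gives $\theta_0\in\Theta(\Gamma)$.

Within a fold, condition on the training sample. The average product of $\widetilde W_i$ and the first-stage error has mean zero and, by the $L^4$ condition, variance $o_p(1/N)$. The average squared first-stage error is $o_p(N^{-1/2})$. Hence
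$$\widehat\Gamma=\frac1N\sum_{i=1}^N\widetilde W_i\widetilde W_i'+o_p(N^{-1/2}).$$
The $L^4$ condition and the moment bound also give $\widehat\Omega(\theta_0)-\operatorname{Var}\{\psi(\theta_0)\}\to_p0$. Since $\overline\psi(\theta_0)$ is linear in $\widehat\Gamma$, Lyapunov's theorem shows that the first statistic in Algorithm 1 is asymptotically $\chi^2_{\dim\psi}$ at $\theta_0$.

The map $\kappa(\theta,\cdot)$ is Lipschitz near $\Gamma_\infty$, uniformly over bounded $\theta$. Thus $\kappa(\theta_0,\widehat\Gamma)\leqslant1/2+O_p(N^{-1/2})$, and the second condition holds with probability approaching one.

**Step 2: Boundedness.** For a unit vector $c=(c_0,c_1')'$, let $\Psi(c,\Gamma)$ and $\kappa(c,\Gamma)$ be the moment vector and the quantity (5) computed from $u_t=c_0\widetilde Y_t-\widetilde\tau_t'c_1$. Both are continuous, and they are homogeneous in $c$ of degrees one and two, respectively.

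For $\theta\in\mathcal C_N$, put $c=(1,\theta')'/\sqrt{1+|\theta|^2}$. We have
$$N|\overline\psi(\theta)|^2\leqslant\chi^2_{\dim\psi,1-a}\operatorname{tr}\widehat\Omega(\theta)\leqslant O_p(1)(1+|\theta|^2).$$
Uniformly over $\mathcal C_N$, it follows that $\Psi(c,\widehat\Gamma)=o_p(1)$ and $\kappa(c,\widehat\Gamma)\leqslant c_0^2/2+o(1)$. By compactness of the sphere, these vectors $c$ approach, uniformly in probability, the compact set
$$\mathcal K=\{c:|c|=1,\ \Psi(c,\Gamma_\infty)=0,\ \kappa(c,\Gamma_\infty)\leqslant c_0^2/2\}.$$

Suppose that $c\in\mathcal K$ has $c_0=0$. Then $u_t\in H_t$ and $\Delta u_t\perp H_{t-1}$, so $b_t=\mathrm E(u_T-u_t)^2$. By the Cauchy–Schwarz inequality, $\kappa\leqslant0$ forces $b$ to be a multiple of $\mathbf 1$. Since $b_T=0$, we get $c_1'Q_\infty c_1=b_1=0$, a contradiction.

Hence $|c_0|$ is bounded away from zero on $\mathcal K$. The map $c\mapsto c_1/c_0$ is uniformly continuous near $\mathcal K$ and sends $\mathcal K$ onto $\Theta(\Gamma_\infty)$. Both remaining claims follow. Q.E.D.
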